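\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\A}{\mathcal A}
\newcommand{\Y}{\mathcal Y}
\newcommand{\OO}{\mathcal O}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\hh}{\tilde h}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\vr}{vrad}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Matched Averaging: Near-Optimal Zeroth-Order Smooth Optimization\\ on the Simplex and Other Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

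\begin{document}
\maketitle

\begin{abstract}
Without constraints, zeroth-order (ZO) methods for smooth convex minimization can save a factor $\sqrt d$ by exploiting non-Euclidean geometry, where $d$ is the dimension. Under constraints the gradient need not vanish at the solution, and Vorontsova, Gasnikov and Gorbunov left this case open. We settle it with Zeroth-Order Matched Averaging (\texttt{ZOMA}), which combines the averaged gradient estimator of Di et al.\ with an average of the iterates that has the same weights. On any convex body $\X$, it minimizes an $L$-smooth convex function to accuracy $\epsilon$ with $\tilde\OO(d+\max_k kr_k\sqrt{L/\epsilon})$ function values, where $r_k$ is the largest inradius of a $k$-dimensional orthogonal projection of $\X$. Every randomized method needs $\Omega(d+\max_k k\min\{k,r_k\sqrt{L/\epsilon}\})$ values. Together with the classical $\tilde\OO(d^2)$ bound, these results determine the complexity at every accuracy, up to logarithms, for the simplex, all $\ell_p$ balls and the nuclear-norm ball. On the $\ell_1$ ball it is $\tilde\Theta(\min\{d+\sqrt{dL/\epsilon},d^2\})$, whereas simulating an optimal first-order method costs about $d(L/\epsilon)^{1/3}$ values.
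\end{abstract}

\section{Introduction}

We study the constrained problem
\begin{equation}\label{eq:problem}
\min_{x\in\X}\ F(x)=f(x)+\psi(x).
\end{equation}
Here $\X\subset\R^d$ is a known convex body, that is, a compact convex set with nonempty interior. The function $\psi$ is known, convex and continuous on $\X$, and may be zero. The function $f:\R^d\to\R$ is convex and $L$-smooth in the Euclidean norm, and it is accessible only through its exact values. No bound on $\nm{\nabla f}$ is assumed. The question is how the number of values needed to solve \eqref{eq:problem} depends on the shape of $\X$.

Finite differences and an accelerated gradient method use $\OO(dD\sqrt{L/\epsilon})$ values, where $D$ is the diameter of $\X$. For unconstrained problems one can do better. \citet{vorontsova} and \citet{gorbunov} combine random directions with a non-Euclidean mirror step. When a solution lies in the unit $\ell_p$ ball, $1\le p\le2$, they need only $\tilde\OO(d^{3/2-1/p}\sqrt{L/\epsilon})$ queries. Their analysis pays for the variance of the gradient estimate with the progress of a gradient step. Under constraints, the progress tends to zero while the variance stays proportional to $\nm{\nabla f(x^*)}^2$. \citet{vorontsova} give a constrained counterexample to the inequality their proof would require, and their Section~6 states the extension to constrained problems as open.

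The best bound we know for the constrained problem on the $\ell_1$ ball comes from recent first-order (FO) theory. The optimal error after $N$ gradients is $\tilde\Theta(L/N^3)$ in high dimension, for deterministic and randomized methods \citep{loginov,martinez}. At $d+1$ values per gradient, this gives $\tilde\OO(d(L/\epsilon)^{1/3})$ values, and simulating gradients cannot do substantially better.

\begin{table}[t]
\caption{Function values needed on the unit $\ell_1$ ball, for $1\le L/\epsilon\le d^3$. FO methods are charged $d+1$ values per gradient.}
\label{tab:main}
\centering\small
\smallskip
\begin{tabular}{lllc}
\toprule
 & Method & Function values & Allows $\nabla f(x^*)\ne0$\\
\midrule
FO & Accelerated gradient \citep{nesterovbook} & $\OO(d\sqrt{L/\epsilon})$ & yes\\
 & \citet{loginov,martinez} & $\tilde\OO(d(L/\epsilon)^{1/3})$ & yes\\
\midrule
ZO & \citet{vorontsova,gorbunov} & $\tilde\OO(\sqrt{dL/\epsilon})$ & no\\
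 & \texttt{ZOMA} (Corollary~\ref{cor:width}) & $\tilde\OO(d+\sqrt{dL/\epsilon})$ & yes\\
\midrule
 & Lower bound (Theorem~\ref{thm:lower}) & $\Omega(d+\sqrt{dL/\epsilon})$ & yes\\
\bottomrule
\end{tabular}
\end{table}

Our starting point is the averaging trick of \citet{di}. For strongly convex composite finite sums, they counter the same non-vanishing variance with a vector $\hh$ that is corrected along one Gaussian direction at a time, with weight $1/(d+2)$. We view $\hh$ as an estimate of an exponential moving average of \emph{past} gradients. If the iterates are averaged with the same weights, smoothness supplies a negative term that pays for the error of $\hh$. The remaining noise is conditionally Gaussian, so its cost can be measured by Gaussian widths in place of the diameter. Averaging at different rates on different subspaces then adapts the method to the shape of $\X$. Table~\ref{tab:main} compares the outcome with earlier bounds. The contributions are the following.
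\begin{itemize}
\item With two values per iteration, \texttt{ZOMA} solves \eqref{eq:problem} using $\OO(d\log d+w(\X)\sqrt{dL/\epsilon})$ values, where $w$ is the Gaussian width. This extends the unconstrained $\ell_p$ rates to every constraint set inside an $\ell_p$ ball, at an additive cost that is necessary up to a logarithm. On the $\ell_1$ ball with $L/\epsilon=d$, the cost falls from about $d^{4/3}$ to $\OO(d\log d)$.
\item With $\OO(\log d)$ averaging rates, \texttt{ZOMA} uses $\tilde\OO(d+\Gamma(\X)\sqrt{L/\epsilon})$ values, where $\Gamma$ is defined in \eqref{eq:gamma}. This quantity can be smaller than $\sqrt d\,w(\X)$ by a factor $\sqrt d$.
\item A lower bound for all randomized methods matches this on every body, up to logarithms, down to an accuracy that depends on the body. For the standard constraint sets we obtain the complexity at every accuracy. For $\ell_p$ balls with $p>1$ and for the nuclear-norm ball, the leading term is sharp up to constants.
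\end{itemize}

\noindent\textbf{Notation.} We write $x^*$ for a solution of \eqref{eq:problem}, $\nm\cdot$ for the Euclidean norm, and $Z$ for a standard Gaussian vector. The Gaussian width is $w(\X)=\E\max_{x\in\X}\ip{Z,x}$. Let $r_k(\X)$ be the largest $r$ such that $P\X$ contains a $k$-dimensional Euclidean ball of radius $r$ for some orthogonal projection $P$ of rank $k$, and let
\begin{equation}\label{eq:gamma}
\Gamma(\X)=\max_{1\le k\le d}\ k\,r_k(\X).
\end{equation}
Let $Q(\X,L,\epsilon)$ be the least $q$ for which some randomized method, given any convex $L$-smooth $f$, queries at most $q$ values anywhere in $\R^d$ and returns $\hat x\in\X$ with $\E f(\hat x)-\min_\X f\le\epsilon$. The probability simplex is regarded as a body in its affine hull. We assume $d\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The symbols $\tilde\OO$ and $\tilde\Theta$ hide powers of $\log(2d)$ and $\log(2+LD^2/\epsilon)$.

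\section{Related Work}

\textbf{Variance Reduction for Gradient Sketches.} \citet{hanzely18} learn a control variate from gradient sketches in order to handle non-separable proximal terms. \citet{di} give the Gaussian averaging rule used here. We use that rule with a fresh direction in each iteration, and we do not rely on their convergence results. \citet{hanzely20} accelerate sketch-based variance reduction in Euclidean geometry. \citet{chiang} use a coordinate-wise estimator as an optimistic hint in two-point bandits.

\medskip\noindent\textbf{Acceleration and Online Learning.} Cancelling variance by pulling the query point toward older points is the idea of Katyusha \citep{allenzhu}; see also \citet{lan}. These finite-sum methods allow non-Euclidean norms. For $\ell_p$ balls with $p\le2$, a snapshot construction in their style should offer another route to our first bound, although we have not found it in the literature. Our coupling of iterates is related to anytime online-to-batch conversion \citep{cutkosky} and to the interpolation of \citet{defazio}. The dual step is optimistic in the sense of \citet{rakhlin}. Gaussian smoothing of the support function, and the bound on the trace of its Hessian, appear in \citet{abernethy}.

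\medskip\noindent\textbf{Oracle Complexity and Geometry.} \citet{guzman} asked for the FO complexity when the domain and the smoothness norm do not match. \citet{loginov} and \citet{martinez} address this question, the former through Steiner points and Gaussian width. For exact function values, \citet{kerger} and \citet{zhang} prove lower bounds for nonsmooth objectives, and \citet{wu} for smooth objectives and deterministic methods. \citet{dorn} treat randomized methods on smooth Euclidean problems using Wishart quadratics, a family used earlier for gradient queries by \citet{braverman}. Our lower bound reduces a general body to the Euclidean case and uses the hard instance of \citet{dorn}. We prove the Euclidean step in full in the form we need, but claim no priority for it. The subspace decomposition follows the halving argument of \citet{milmanpisier}.

\section{Methodology}

We first describe the gradient estimate and the obstacle to accelerating it. We then introduce the matched averages and the dual step.

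\subsection{Gradient Estimate under Constraints}

For a smoothing constant $v>0$ and a direction $u$, the Gaussian estimate of \citet{nesterovspokoiny} is
\begin{equation}\label{eq:estimate}
\hat\nabla f(x,u)=\frac{f(x+vu)-f(x)}{v}\,u=uu^\top\nabla f(x)+\zeta,
\qquad \nm\zeta\le\frac{Lv}{2}\nm u^3.
\end{equation}
If $u$ is a standard Gaussian vector in a subspace of $\R^d$, Lemma~\ref{lem:gauss} gives
\begin{equation}\label{eq:nu}
\E\nm\zeta^2\le\nu^2,\qquad \nu:=\tfrac12Lv(d+6)^{3/2}.
\end{equation}
The averaging trick forms the correction $\delta=\hat\nabla f(x,u)-uu^\top\hh$. It uses $\hh+\delta$ as the gradient estimate and replaces $\hh$ by $\hh+\delta/(d+2)$. The noise then scales with $\nm{\nabla f(x)-\hh}$, however large $\nabla f(x^*)$ is.

The vector $\hh$ lags about $d$ iterations behind the gradient. A standard accelerated analysis controls only differences of consecutive gradients. Bounding the squared lag by these differences costs a factor $d^2$, which removes the gain we seek. We therefore build a method whose analysis compares the current gradient directly with those of the last $d$ or so iterations.

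\subsection{Matched Averaging}

Fix an orthogonal decomposition $\R^d=E_1\oplus\dots\oplus E_J$ into nonzero subspaces, with projections $P_j$. The case $J=1$ already resolves the open problem. Set
\[
d_j=\dim E_j,\qquad \rho_j=\frac1{d_j+2},\qquad w_j=w(P_j\X),\qquad V=\sum_{j=1}^J(d_j+2)w_j^2 .
\]
We update $P_j\hh$ at rate $\rho_j$, and we keep an average $y_{t,j}$ of the query points at the same rate. The iteration weights are
\begin{equation}\label{eq:weights}
A_0=1,\qquad a_t=\min\Big\{\frac{A_{t-1}}{10(d+2)},\sqrt{A_{t-1}}\Big\},\qquad A_t=A_{t-1}+a_t,\qquad b_{t,j}=\frac{\rho_jA_t-a_t}{J}.
\end{equation}
The constraint enters through the potential
\begin{equation}\label{eq:potential}
\Phi_t(\theta)=\E\max_{x\in\X}\big\{\ip{\theta+\xi,x}-(A_t-1)\psi(x)\big\},\qquad
\xi=\sum_j\beta_jP_jZ,\qquad \beta_j=\frac{400LJ^2w_j}{\rho_j}.
\end{equation}
This is a Gaussian convolution of a convex Lipschitz function. It is therefore convex, with bounded derivatives of all positive orders. The maximizer in \eqref{eq:potential} is almost surely unique, and its mean is $\nabla\Phi_t(\theta)\in\X$. Algorithm~\ref{alg} states the method.

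\begin{algorithm}[t]
\caption{Zeroth-Order Matched Averaging (\texttt{ZOMA})}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a point $x_{-1}\in\X$, projections $P_1,\dots,P_J$, smoothing constant $v$, horizon $T$
\STATE $\hh_0=\sum_{i=1}^d\hat\nabla f(x_{-1},\mathbf e_i)$, where $\mathbf e_i$ are the coordinate vectors
\STATE $x_0\in\argmin_{x\in\X}\{\ip{\hh_0,x}+\psi(x)\}$, \ $\theta_0=0$, \ $y_{0,j}=x_0$ for all $j$
\FOR{$t=1,\dots,T$}
\STATE $z_t=\nabla\Phi_t(\theta_{t-1}-a_t\hh_{t-1})$
\STATE $x_t=\big(a_tz_t+\sum_jb_{t,j}y_{t-1,j}\big)\big/\big(a_t+\sum_jb_{t,j}\big)$
\STATE Draw independent $u_j\sim\mathcal N(0,P_j)$ and set $\delta_{t,j}=\hat\nabla f(x_t,u_j)-u_ju_j^\top\hh_{t-1}$ for all $j$
\STATE $\theta_t=\theta_{t-1}-a_t\big(\hh_{t-1}+\sum_j\delta_{t,j}\big)$
\STATE $\hh_t=\hh_{t-1}+\sum_j\rho_j\delta_{t,j}$
\STATE $y_{t,j}=(1-\rho_j)y_{t-1,j}+\rho_jx_t$ for all $j$
\ENDFOR
\ENSURE $\bar y_T$, where $\bar y_t=\frac1J\sum_jy_{t,j}$
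\end{algorithmic}
\end{algorithm}

The initialization uses $d+1$ values, and each iteration uses $J+1$. All of $x_t,z_t,y_{t,j}$ lie in $\X$, although the probes $x_t+vu_j$ need not. Computing $z_t$ uses no values of $f$. The next lemma shows that a random correction costs the potential no explicit factor of the dimension. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}\label{lem:heat}
Let $\kappa_j=w_j/\beta_j=\rho_j/(400LJ^2)$. For every $\theta\in\R^d$, all $s_j\in E_j$, and independent $u_j\sim\mathcal N(0,P_j)$,
\[
\E\,\Phi_t\Big(\theta+\sum_ju_ju_j^\top s_j\Big)\le\Phi_t(\theta)+\Big\langle\nabla\Phi_t(\theta),\sum_js_j\Big\rangle+2J\sum_j\kappa_j\nm{s_j}^2 .
\]
\end{lemma}

\begin{remark}
For a general body, $z_t$ is a Gaussian integral, and our claims concern queries only. On the probability simplex with $\psi=0$ and $J=1$, one may use $\Phi(\theta)=\beta\log\sum_ie^{\theta_i/\beta}$ with $\beta=400L(d+2)$. This function is convex, dominates the support function, and has its gradient in $\X$. Its Laplacian is at most $1/\beta=\kappa_1$, which gives \eqref{eq:heat} below by the heat equation. The analysis uses only these properties and the value $\Phi(0)=\beta\log d$. It therefore holds with $w_1^2$ replaced by $\OO(\log d)$, and an iteration takes $\OO(d)$ arithmetic operations.
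\end{remark}

\section{Convergence Analysis}

For the analysis only, we average function values and gradients with the same weights as the points:
\[
\bar f_{t,j}=(1-\rho_j)\bar f_{t-1,j}+\rho_jf(x_t),\qquad
\bar g_{t,j}=(1-\rho_j)\bar g_{t-1,j}+\rho_jP_j\nabla f(x_t).
\]
The initial values are $\bar f_{0,j}=f(x_0)$ and $\bar g_{0,j}=P_j\nabla f(x_0)$, and we put $\bar f_t=\frac1J\sum_j\bar f_{t,j}$. Define the drift, the tracking error and the residual by
\[
\Delta_{t,j}=P_j\nabla f(x_t)-\bar g_{t-1,j},\qquad
e_{t,j}=P_j\hh_t-\bar g_{t,j},\qquad
s_{t,j}=P_j(\nabla f(x_t)-\hh_{t-1})=\Delta_{t,j}-e_{t-1,j}.
\]
Our Lyapunov function is
\begin{equation}\label{eq:lyapunov}
\Psi_t=\underbrace{A_t\big(\bar f_t+\psi(\bar y_t)-F(x^*)\big)}_{G_t}
+\underbrace{\Phi_t(\theta_t)-\ip{\theta_t,x^*}+(A_t-1)\psi(x^*)}_{R_t}
+\frac{a_{t+1}^2}{25LJ}\sum_j\nm{e_{t,j}}^2 .
\end{equation}
Jensen's inequality gives $G_t\ge A_t(F(\bar y_t)-F(x^*))$. Taking $x=x^*$ in \eqref{eq:potential} gives $R_t\ge0$. The following three lemmas treat the three terms in turn. We write $\E_t$ for expectation over the directions drawn in iteration $t$, given the past.

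\begin{lemma}\label{lem:primal}
For every $t\ge1$,
\[
G_t\le G_{t-1}+a_t\big(\ip{\nabla f(x_t),z_t-x^*}+\psi(z_t)-\psi(x^*)\big)-\frac{a_t^2}{4LJ}\sum_j\rho_j\nm{\Delta_{t,j}}^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:dual}
For every $t\ge1$,
\[
\E_tR_t\le R_{t-1}-a_t\big(\ip{\nabla f(x_t),z_t-x^*}+\psi(z_t)-\psi(x^*)\big)+\frac{a_t^2}{200LJ}\sum_j\rho_j\nm{s_{t,j}}^2+a_tJD\nu .
\]
\end{lemma}

\begin{lemma}\label{lem:track}
For every $t\ge1$ and every $j$,
\[
\E_t\nm{e_{t,j}}^2\le\Big(1-\frac{\rho_j}2\Big)\nm{e_{t-1,j}}^2+5\rho_j\nm{\Delta_{t,j}}^2+5\rho_j\nu^2 .
\]
\end{lemma}

The quantity $\rho_j\nm{\Delta_{t,j}}^2$ drives the tracking error in Lemma~\ref{lem:track}, and it appears with a negative sign in Lemma~\ref{lem:primal}. This is the purpose of matching the averages. When the three lemmas are added, only the finite-difference error remains.

\begin{corollary}\label{cor:recursion}
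For every $t\ge1$, \ $\E_t\Psi_t\le\Psi_{t-1}+a_tJD\nu+a_t^2\nu^2/L$.
\end{corollary}

\begin{theorem}\label{thm:rate}
Let $v\le D/\sqrt d$. There is $T_0=\OO(d\log d)$ such that, for all $T>T_0$, Algorithm~\ref{alg} satisfies
\[
\E F(\bar y_T)-F(x^*)\le\frac{3645\,LJ^2V}{(T-T_0)^2}+JD\nu+\frac{T\nu^2}{L}.
\]
\end{theorem}

Choose $T$ so that the first term is at most $\epsilon/2$. Then choose $v$ so that $\nu\le\min\{\epsilon/(4JD),\sqrt{L\epsilon/(4T)}\}$. This gives the query complexity.

\begin{corollary}\label{cor:width}
Algorithm~\ref{alg} reaches expected error $\epsilon$ with $\OO(Jd\log d+J^2\sqrt{LV/\epsilon})$ function values. For $J=1$ the count is
\[
\OO\big(d\log d+w(\X)\sqrt{dL/\epsilon}\big).
\]
\end{corollary}

If $\X$ lies in an $\ell_p$ ball of radius $R$, then $w(\X)\le CR\,d^{1-1/p}\sqrt{\min\{p',\log d\}}$, where $1/p+1/p'=1$. Corollary~\ref{cor:width} thus gives $\tilde\OO(d+d^{3/2-1/p}\sqrt{LR^2/\epsilon})$, which answers the question of \citet{vorontsova}.

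A single rate is wasteful when $\X$ is long in a few directions and thin in the others. The next lemma chooses the subspaces. It does not require $\X$ to be symmetric.

\begin{lemma}\label{lem:decomp}
Every convex body $\X\subset\R^d$ admits an orthogonal decomposition with $J\le1+\log_2d$ and $\sqrt V\le C\log^4(2d)\,\Gamma(\X)$.
\end{lemma}

Inserting this decomposition into Corollary~\ref{cor:width} proves the general upper bound.

\begin{theorem}\label{thm:upper}
For every convex body $\X\subset\R^d$, problem \eqref{eq:problem} can be solved to expected error $\epsilon$ with
\[
\OO\big(d\log^2(2d)+\log^6(2d)\,\Gamma(\X)\sqrt{L/\epsilon}\big)
\]
function values. In particular, this bounds $Q(\X,L,\epsilon)$.
\end{theorem}

\section{Optimality}

The radii $r_k$ also give a lower bound. It holds already for linear and quadratic objectives.

\begin{theorem}\label{thm:lower}
For every convex body $\X\subset\R^d$ and all $L,\epsilon>0$,
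\[
Q(\X,L,\epsilon)\ge c\Big(d+\max_{1\le k\le d}k\min\big\{k,\ r_k(\X)\sqrt{L/\epsilon}\big\}\Big).
\]
\end{theorem}

The term $d$ shows that the unconstrained rates cannot hold verbatim under constraints. Apart from logarithms, Theorems~\ref{thm:upper} and~\ref{thm:lower} differ only in the truncation at $k$.

\begin{corollary}\label{cor:tight}
(i) Let $\X$ be any convex body, and let $k$ attain the maximum in \eqref{eq:gamma}. For all $\epsilon\ge Lr_k^2/k^2$,
\[
Q(\X,L,\epsilon)=\tilde\Theta\big(d+\Gamma(\X)\sqrt{L/\epsilon}\big).
\]
(ii) For the sets and the values of $H$ in Table~\ref{tab:sets}, and for all $\epsilon>0$,
\[
Q(\X,L,\epsilon)=\tilde\Theta\big(\min\{d+H\sqrt{L/\epsilon},\ d^2\}\big).
\]
(iii) For the $\ell_p$ ball with fixed $p>1$ and for the nuclear-norm ball, $Q(\X,L,\epsilon)=\Theta(H\sqrt{L/\epsilon})$ whenever $d\log d\le H\sqrt{L/\epsilon}\le d^2$.
\end{corollary}

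\begin{table}[t]
\caption{The coefficient $H$ of $\sqrt{L/\epsilon}$ in the query complexity.}
\label{tab:sets}
\centering\small
\smallskip
\begin{tabular}{ll}
\toprule
Set & $H$\\
\midrule
Probability simplex & $\sqrt d$\\
Unit $\ell_p$ ball, $1\le p\le\infty$ & $d^{3/2-1/p}$\\
Unit nuclear-norm ball of $\sqrt d\times\sqrt d$ matrices & $d^{3/4}$\\
Ellipsoid with semi-axes $1,1/2,\dots,1/d$ & $1$\\
\bottomrule
\end{tabular}
\end{table}

The $\ell_1$ ball and the ellipsoid in Table~\ref{tab:sets} have the same dimension and diameter, and their Gaussian widths agree up to a factor $\OO(\sqrt{\log d})$. Their complexities nevertheless differ by a factor of about $\sqrt d$ at $L/\epsilon=d^2$. These three parameters therefore do not determine the complexity of smooth ZO optimization.

\section{Conclusion}

Averaging the iterates at the same rate as a learned gradient estimator preserves the geometric advantage of random directions under constraints. This resolves the constrained case left open by \citet{vorontsova}. It also determines, up to logarithms, how many function values smooth convex minimization requires on the standard constraint sets. For an arbitrary body, matching bounds are proved only in the range of Corollary~\ref{cor:tight}(i). Whether Theorem~\ref{thm:lower} is tight for every body at still higher accuracy remains open.

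\appendix

\section{Some Useful Lemmas}

The results in this section are known.

\begin{lemma}[\citealp{nesterovbook}, Theorem 2.1.5]\label{lem:coco}
If $f$ is convex and $L$-smooth on $\R^d$, then for all $x,y$,
\[
f(y)\ge f(x)+\ip{\nabla f(x),y-x}+\frac1{2L}\nm{\nabla f(y)-\nabla f(x)}^2 .
\]
\end{lemma}

\begin{lemma}[Gaussian facts]\label{lem:gauss}
For $u\sim\mathcal N(0,I_n)$ and $s\in\R^n$, we have $\E\nm{(uu^\top-I)s}^2=(n+1)\nm s^2$ and $\E\nm u^6\le(n+6)^3$. For a compact set $\A$ and a matrix $U$, we have $\operatorname{diam}(\A)\le\sqrt{2\pi}\,w(\A)$ and $w(U\A)\le\nm U_{\rm op}\,w(\A)$. For any norm $\nm\cdot_*$, we have $\E\nm{UZ}_*\le\nm U_{\rm op}\,\E\nm Z_*$.
\end{lemma}

For a convex body $\Y\subset\R^n$, let $\vr(\Y)$ be the radius of the Euclidean ball with the same volume. For an origin-symmetric body $\A$, let $\nm\cdot_\A$ be the norm with unit ball $\A$.

\begin{lemma}[see \citealp{agm}]\label{lem:geometry}
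Let $\A,\Y\subset\R^n$ be convex bodies, with $\A$ origin-symmetric.
\begin{enumerate}
\item[(a)] (Figiel--Tomczak-Jaegermann, Pisier.) Some positive definite $U$ satisfies $w(U^{-1}\A)\le\sqrt n$ and $\E\nm{UZ}_\A\le C\sqrt n\log(2n)$.
\item[(b)] (Low $M^*$ estimate, applied to the polar body.) $r_{\lceil n/2\rceil}(\A)\ge c\sqrt n/\E\nm Z_\A$.
\item[(c)] (Urysohn; Rogers--Shephard.) $\vr(\Y)\le Cw(\Y)/\sqrt n$ and $\vr(\Y-\Y)\le4\vr(\Y)$.
\item[(d)] (Kashin, in dual form.) $r_{\lfloor n/2\rfloor}([-1,1]^n)\ge c\sqrt n$ for $n\ge2$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:slicing}
A log-concave probability density $p$ on $\R^q$ with covariance $\Sigma$ satisfies
\[
(2\pi e)^{-q/2}\le\nm p_\infty\sqrt{\det\Sigma}\le C^q .
\]
\end{lemma}
The left inequality holds because the Gaussian maximizes entropy at a given covariance. The right one is the slicing theorem of \citet{klartag}, in its equivalent form for log-concave densities.

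\begin{lemma}[Wishart matrices]\label{lem:wishart}
Let $n=k+m$ with $m\ge5$. Let $W=\sum_{i=1}^ng_ig_i^\top$ with independent $g_i\sim\mathcal N(0,M^{-1})$ in $\R^k$. On the positive definite cone, $W$ has density
\[
c_{k,n}(\det M)^{n/2}(\det W)^{(m-1)/2}e^{-\ip{M,W}/2}.
\]
For symmetric $S,S'$, the covariance of $\ip{S,W}$ and $\ip{S',W}$ is $2n\tr(SM^{-1}S'M^{-1})$.

Now let $M=I$ and $Y=W^{-1}\mathbf e_1$. Then $\E W=nI$, $\E W^{-1}=I/(m-1)$, and $W^{-1}$ has finite second moments. There are absolute constants $m_0\ge5$ and $c_0\in(0,1]$ such that, for $m_0\le m\le k$, with probability at least $0.9$,
\begin{equation}\label{eq:good}
\frac{c_0m^2}{k}I\preceq W\preceq9kI,\qquad Y_1\le\frac2m,\qquad \frac{k}{4m^3}\le\nm Y^2\le\frac{4k}{m^3}.
\end{equation}
\end{lemma}
The distributional facts are in \citet{muirhead}. The lower spectral bound follows from Theorem~1.1 of \citet{rv}. The upper one is the standard bound on the norm of a Gaussian matrix. The bounds on $Y$ follow by Chebyshev's inequality from $1/Y_1\sim\chi^2_{m+1}$ and $\nm Y^2/Y_1^2-1\sim\chi^2_{k-1}/\chi^2_{m+2}$.

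\section{Missing Proofs}\label{app:proofs}

By \eqref{eq:weights}, we have $a_t\le\rho_jA_{t-1}/10$ and $a_{t+1}/a_t\le A_t/A_{t-1}\le1+\rho_j/10$. Hence, for all $t\ge1$ and all $j$,
\begin{equation}\label{eq:wfacts}
a_t^2\le A_t,\qquad b_{t,j}\ge\frac{\rho_jA_t}{2J}\ge\frac{\rho_ja_t^2}{2J},\qquad a_{t+1}^2\le\Big(1+\frac{\rho_j}4\Big)a_t^2 .
\end{equation}
By \eqref{eq:estimate} and \eqref{eq:nu},
\begin{equation}\label{eq:delta}
\delta_{t,j}=u_ju_j^\top s_{t,j}+\zeta_j,\qquad \zeta_j\in E_j,\qquad \E_t\nm{\zeta_j}^2\le\nu^2 .
\end{equation}
The quantities $z_t$, $x_t$, $\Delta_{t,j}$, $s_{t,j}$ and $G_t$ are determined before the directions of iteration $t$ are drawn.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:heat}}]
Write $\Phi=\Phi_t$. Let $\sigma_1,\dots,\sigma_J$ be real numbers and let $Z'$ be an independent copy of $Z$. The vector $\xi+\sum_j\sigma_jP_jZ'$ has the same law as
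\[
\xi+\sum_j\Big(\sqrt{\beta_j^2+\sigma_j^2}-\beta_j\Big)P_jZ .
\]
The maximum of a sum is at most the sum of the maxima, and $\sqrt{\beta^2+\sigma^2}-\beta\le\sigma^2/(2\beta)$. Therefore, for every $\theta$,
\begin{equation}\label{eq:heat}
\E\,\Phi\Big(\theta+\sum_j\sigma_jP_jZ'\Big)\le\Phi(\theta)+\frac12\sum_j\kappa_j\sigma_j^2 .
\end{equation}
Taking a single nonzero $\sigma_j$ and letting it tend to zero gives $\tr(P_j\nabla^2\Phi)\le\kappa_j$ everywhere. Since $\nabla^2\Phi\succeq0$, every $p\in\R^d$ satisfies
\begin{equation}\label{eq:hessian}
p^\top\nabla^2\Phi\,p\le J\sum_j(P_jp)^\top\nabla^2\Phi\,(P_jp)\le J\sum_j\kappa_j\nm{P_jp}^2 .
\end{equation}

Blocks with $s_j=0$ can be ignored. For the others, write $u_j=\gamma_js_j/\nm{s_j}+u_j^\perp$, where $\gamma_j\sim\mathcal N(0,1)$ is independent of $u_j^\perp\perp s_j$. Then
\[
u_ju_j^\top s_j=\gamma_j^2s_j+\gamma_j\nm{s_j}u_j^\perp .
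\]
Condition on all the $\gamma_j$. Adding an independent Gaussian component along $s_j$ turns $u_j^\perp$ into a standard Gaussian vector in $E_j$. By Jensen's inequality, this can only increase the expectation of $\Phi$. Applying \eqref{eq:heat} with $\sigma_j=\gamma_j\nm{s_j}$ and averaging over the $\gamma_j$ gives
\[
\E\,\Phi\Big(\theta+\sum_ju_ju_j^\top s_j\Big)\le\E\,\Phi\Big(\theta+\sum_j\gamma_j^2s_j\Big)+\frac12\sum_j\kappa_j\nm{s_j}^2 .
\]
Now use Taylor's formula, \eqref{eq:hessian}, $\E\gamma_j^2=1$ and $\E\gamma_j^4=3$. The first term on the right is at most $\Phi(\theta)+\ip{\nabla\Phi(\theta),\sum_js_j}+\frac{3J}2\sum_j\kappa_j\nm{s_j}^2$. Finally, $(3J+1)/2\le2J$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:primal}}]
The triple $(y_{t-1,j},\bar f_{t-1,j},\bar g_{t-1,j})$ is a convex combination of the triples $(x_i,f(x_i),P_j\nabla f(x_i))$ with $0\le i<t$. Apply Lemma~\ref{lem:coco} with $x=x_t$ and $y=x_i$, project the gradient difference onto $E_j$, and average with these weights. Convexity of the squared norm gives
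\begin{equation}\label{eq:matched}
f(x_t)-\bar f_{t-1,j}\le\ip{\nabla f(x_t),x_t-y_{t-1,j}}-\frac1{2L}\nm{\Delta_{t,j}}^2 .
\end{equation}
The definition of $x_t$ says that
\begin{equation}\label{eq:coupling}
\sum_jb_{t,j}(x_t-y_{t-1,j})+a_tx_t=a_tz_t .
\end{equation}
Since $(1-\rho_j)A_t=A_{t-1}-Jb_{t,j}$ and $\rho_jA_t=Jb_{t,j}+a_t$, we have
\[
A_t\bar f_t=A_{t-1}\bar f_{t-1}+\sum_jb_{t,j}\big(f(x_t)-\bar f_{t-1,j}\big)+a_tf(x_t).
\]
Insert \eqref{eq:matched} and $f(x_t)\le f(x^*)+\ip{\nabla f(x_t),x_t-x^*}$, and then use \eqref{eq:coupling}:
\[
A_t\bar f_t\le A_{t-1}\bar f_{t-1}+a_tf(x^*)+a_t\ip{\nabla f(x_t),z_t-x^*}-\sum_j\frac{b_{t,j}}{2L}\nm{\Delta_{t,j}}^2 .
\]
The same identity for the points, with \eqref{eq:coupling}, gives $A_t\bar y_t=A_{t-1}\bar y_{t-1}+a_tz_t$. Hence $A_t\psi(\bar y_t)\le A_{t-1}\psi(\bar y_{t-1})+a_t\psi(z_t)$. Add the two inequalities, subtract $A_tF(x^*)$, and bound $b_{t,j}$ by \eqref{eq:wfacts}.
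\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:dual}}]
Let $\theta'=\theta_{t-1}-a_t\hh_{t-1}$. Let $X$ be the random maximizer in the definition of $\Phi_t(\theta')$, so that $\E_\xi X=z_t$. Since $X\in\X$ and $\E_\xi\psi(X)\ge\psi(z_t)$,
\begin{align}
\Phi_t(\theta')&=\E_\xi\big[\ip{\theta_{t-1}+\xi,X}-(A_{t-1}-1)\psi(X)\big]-a_t\ip{\hh_{t-1},z_t}-a_t\E_\xi\psi(X)\notag\\
&\le\Phi_{t-1}(\theta_{t-1})-a_t\ip{\hh_{t-1},z_t}-a_t\psi(z_t).\label{eq:hint}
\end{align}
By \eqref{eq:delta}, $\theta_t=\theta'-a_t\sum_ju_ju_j^\top s_{t,j}-a_t\sum_j\zeta_j$. The map $\theta\mapsto\Phi_t(\theta)-\ip{\theta,x^*}$ has its gradient in $\X-x^*$, so it is $D$-Lipschitz. Dropping the $\zeta_j$ therefore changes its expectation by at most $a_tJD\nu$. Lemma~\ref{lem:heat}, applied to the vectors $-a_ts_{t,j}$, now gives
\begin{align*}
\E_t\big[\Phi_t(\theta_t)-\ip{\theta_t,x^*}\big]\le{}&\Phi_t(\theta')-\ip{\theta',x^*}-a_t\Big\langle\sum_js_{t,j},z_t-x^*\Big\rangle\\
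&+2Ja_t^2\sum_j\kappa_j\nm{s_{t,j}}^2+a_tJD\nu .
\end{align*}
Insert \eqref{eq:hint} and add $(A_t-1)\psi(x^*)$ to both sides. The claim follows from $\hh_{t-1}+\sum_js_{t,j}=\nabla f(x_t)$ and $2J\kappa_j=\rho_j/(200LJ)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:track}}]
Drop the index $j$, and write $e=e_{t-1}$, $\Delta=\Delta_t$ and $s=\Delta-e$. Then
\[
e_t=e+\rho(\delta_t-\Delta)=e'+\rho\zeta,\qquad e'=(1-\rho)e+\rho(uu^\top s-s).
\]
The vector $uu^\top s-s$ has mean zero. By Lemma~\ref{lem:gauss} and $\rho^2(d_j+1)=\rho(1-\rho)$,
\[
\E_t\nm{e'}^2=(1-\rho)\big[(1-\rho)\nm e^2+\rho\nm s^2\big]\le(1-\rho)\Big[\Big(1+\frac\rho4\Big)\nm e^2+5\rho\nm\Delta^2\Big],
\]
where we used $\nm s^2\le\frac54\nm e^2+5\nm\Delta^2$. Young's inequality gives $\nm{e_t}^2\le(1+\rho/4)\nm{e'}^2+(\rho^2+4\rho)\nm\zeta^2$. It remains to note that $(1-\rho)(1+\rho/4)^2\le1-\rho/2$ and $(1-\rho)(1+\rho/4)\le1$.
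\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:recursion}}]
Lemma~\ref{lem:track}, \eqref{eq:wfacts} and $\rho_j\le1/3$ give
\[
a_{t+1}^2\E_t\nm{e_{t,j}}^2\le a_t^2\Big[\Big(1-\frac{\rho_j}4\Big)\nm{e_{t-1,j}}^2+6\rho_j\nm{\Delta_{t,j}}^2+6\rho_j\nu^2\Big].
\]
Combine this with Lemmas~\ref{lem:primal} and~\ref{lem:dual}, using $\nm{s_{t,j}}^2\le2\nm{\Delta_{t,j}}^2+2\nm{e_{t-1,j}}^2$. We find that $\E_t\Psi_t-\Psi_{t-1}$ is at most
\[
a_tJD\nu+\frac{a_t^2}{LJ}\sum_j\rho_j\Big[\Big(-\frac14+\frac1{100}+\frac6{25}\Big)\nm{\Delta_{t,j}}^2+\Big(\frac1{100}-\frac1{100}\Big)\nm{e_{t-1,j}}^2+\frac6{25}\nu^2\Big].
\]
Both coefficients in round brackets are zero.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:rate}}]
By \eqref{eq:estimate} and $v\le D/\sqrt d$,
\begin{equation}\label{eq:init}
\nm{\hh_0-\nabla f(x_0)}\le Lv\sqrt d/2+LD\le2LD .
\end{equation}
Convexity of $f$ and the definition of $x_0$ then give
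\[
G_0=F(x_0)-F(x^*)\le\ip{\nabla f(x_0)-\hh_0,x_0-x^*}\le2LD^2 .
\]
Next, $R_0=\Phi_0(0)\le\sum_j\beta_jw_j=400LJ^2V$. The third term of $\Psi_0$ is at most $4LD^2/25$, by \eqref{eq:init} and $a_1\le1$. Lemma~\ref{lem:gauss} gives $D^2\le\sum_j\operatorname{diam}(P_j\X)^2\le2\pi V/3$. Altogether, $\Psi_0\le405LJ^2V$.

Sum Corollary~\ref{cor:recursion} over $t$, using $\sum_{t\le T}a_t\le A_T$ and $a_t^2\le A_T$:
\[
\E F(\bar y_T)-F(x^*)\le\frac{\E\Psi_T}{A_T}\le\frac{405LJ^2V}{A_T}+JD\nu+\frac{T\nu^2}L .
\]
The sequence $A_t$ grows by the factor $1+1/(10(d+2))$ until it reaches $100(d+2)^2$. This takes $T_0=\OO(d\log d)$ steps. Afterwards $A_t=A_{t-1}+\sqrt{A_{t-1}}$, so $\sqrt{A_t}\ge\sqrt{A_{t-1}}+1/3$. Thus $A_T\ge(T-T_0)^2/9$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:decomp}}]
The quantity $\Gamma$ is translation invariant, and it does not increase when we pass to a subset or to an orthogonal projection.

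\emph{Step 1: symmetric bodies.} We show that every origin-symmetric body $\A\subset\R^n$ has a decomposition into at most $1+\log_2n$ orthogonal subspaces with
\begin{equation}\label{eq:symmetric}
\sqrt{\dim E_j}\;w(P_j\A)\le C\log(2n)\,\Gamma(\A)\qquad\text{for all }j.
\end{equation}
The case $n=1$ is immediate. For $n\ge2$, take $U$ from Lemma~\ref{lem:geometry}(a). Let $E$ be spanned by eigenvectors for its $\lceil n/2\rceil$ smallest eigenvalues, and let $\alpha$ be the largest of these. Then $\nm{P_EU}_{\rm op}\le\alpha$ and $\nm{U^{-1}P_{E^\perp}}_{\rm op}\le1/\alpha$. Lemma~\ref{lem:gauss} gives
\[
w(P_E\A)\le\alpha\,w(U^{-1}\A)\le\alpha\sqrt n,\qquad
\E\nm{P_{E^\perp}Z}_\A\le\frac{\E\nm{UZ}_\A}{\alpha}\le\frac{C\sqrt n\log(2n)}\alpha .
\]
Apply Lemma~\ref{lem:geometry}(b) to $\A\cap E^\perp$, which has dimension $\lfloor n/2\rfloor\ge n/3$. It gives $k\ge n/6$ with $r_k(\A)\ge c\alpha/\log(2n)$. Hence
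\[
\sqrt{\dim E}\;w(P_E\A)\le n\alpha\le C\log(2n)\,\Gamma(\A).
\]
Set $E_1=E$ and repeat with the body $P_{E^\perp}\A$ in $E^\perp$. This proves \eqref{eq:symmetric}.

\emph{Step 2: the difference body.} We show that
\begin{equation}\label{eq:difference}
\Gamma(\X-\X)\le C\log^{5/2}(2d)\,\Gamma(\X).
\end{equation}
Suppose that $P$ has rank $k$ and $P(\X-\X)$ contains a $k$-dimensional ball of radius $r$. By Lemma~\ref{lem:geometry}(c), $\Y=P\X$ has $\vr(\Y)\ge r/4$. Since
\[
\int_{2\Y}\vol\big(\Y\cap(p-\Y)\big)\,dp=\vol(\Y)^2,
\]
some set $\Y\cap(p-\Y)$ has volume at least $2^{-k}\vol(\Y)$. It is a translate of an origin-symmetric body $\A$ with $\vr(\A)\ge r/8$ and $\Gamma(\A)\le\Gamma(\X)$.

Apply Step 1 to $\A$, obtaining $J'\le1+\log_2d$ projections $P_i'$ of ranks $k_i$. Let $\Lambda=\sum_i\sqrt{k_i/k}\,P_i'$. The entropy of the probability vector $(k_i/k)_i$ is at most $\log J'$, so $(\det\Lambda)^{1/k}\ge1/\sqrt{J'}$. Urysohn's inequality and \eqref{eq:symmetric} give
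\[
\frac r8\le\sqrt{J'}\,\vr(\Lambda\A)\le\frac{C\sqrt{J'}}{k}\sum_i\sqrt{k_i}\,w(P_i'\A)\le\frac{C\log^{5/2}(2d)}k\,\Gamma(\X).
\]
This proves \eqref{eq:difference}.

\emph{Step 3.} Use the decomposition from Step 1 for $\X-\X$. Since $w(P_j(\X-\X))=2w_j$, we get $\sqrt{d_j}\,w_j\le C\log^{7/2}(2d)\,\Gamma(\X)$. Therefore $V\le3\sum_jd_jw_j^2\le C\log^8(2d)\,\Gamma(\X)^2$.
\end{proof}

The lower bound rests on the following estimate, which limits what linear measurements reveal about the inverse of a Wishart matrix.

\begin{lemma}\label{lem:posterior}
Let $W$ be a $k\times k$ Wishart matrix with identity scale and $n=k+m$ degrees of freedom, where $m\ge5$. Let $\mathcal F$ be the information, including internal randomness, held by a method after $q$ adaptive measurements $\ip{S_i,W}$. Assume that $1\le q<k(k+1)/2$ and that the symmetric matrices $S_i$ are orthonormal in the Frobenius inner product. Then $M=(m-1)\E[W^{-1}\mid\mathcal F]$ satisfies
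\[
\E\lambda_{\max}(M)\le2+Cq/n .
\]
\end{lemma}

\begin{proof}
Fix the internal randomness. Let $\mathcal S$ be the span of the $S_i$, let $y\in\R^q$ be the vector of answers, and put $\bar k=k(k+1)/2$. Each $S_i$ is determined by the earlier answers. By induction on $i$, the law of $W$ given $\mathcal F$ is therefore the normalized restriction of its density $p$ to the affine space $\{W:\ip{S_i,W}=y_i,\ i\le q\}$.

\emph{Step 1: integration by parts.} Extended by zero, $p$ is continuously differentiable and decays exponentially together with its gradient. On the cone, $2\nabla\log p=\Xi:=(m-1)W^{-1}-I$. Let $B=\E[\Xi\mid\mathcal F]=M-I$. Integrating by parts on the affine space, along constant directions in $\mathcal S^\perp$, shows that $B\in\mathcal S$. Integrating against the vector field $P_{\mathcal S^\perp}W$ gives
\[
\E[\ip{\Xi,P_{\mathcal S^\perp}W}\mid\mathcal F]=-2(\bar k-q).
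\]
Also $\E\ip{\Xi,W}=(m-1)k-nk=-2\bar k$. Since $P_{\mathcal S}W$ is $\mathcal F$-measurable,
\begin{equation}\label{eq:score}
\E\ip{B,W}=\E\ip{B,P_{\mathcal S}W}=\E\ip{\Xi,P_{\mathcal S}W}=-2q .
\end{equation}

\emph{Step 2: tilting.} Fix a transcript, and treat its $S_i$, $y$ and $M$ as constants. Let $p_I$ and $p_M$ be the densities on $\R^q$ of $(\ip{S_i,W'})_{i\le q}$, where $W'$ is a fresh Wishart matrix with scale $I$ or $M^{-1}$, respectively. Both are marginals of log-concave densities, so they are log-concave. Write $B=\sum_i\eta_iS_i$. Lemma~\ref{lem:wishart} gives
\[
p_M(y')=(\det M)^{n/2}e^{-\ip{\eta,y'}/2}\,p_I(y')\qquad\text{for all }y'\in\R^q .
\]
Differentiating under the integral gives $\nabla\log p_I(y)=\eta/2$. Hence $\nabla\log p_M(y)=0$, and so $p_M(y)=\nm{p_M}_\infty$.

The covariance of $p_I$ is $2nI$. The covariance of $p_M$ is $2n\mathcal H$, where $\mathcal H$ is the compression to $\mathcal S$ of the operator $S\mapsto M^{-1}SM^{-1}$. Since $\ip{\eta,y}=\ip{B,W}$, Lemma~\ref{lem:slicing} yields
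\begin{equation}\label{eq:logdet}
-\frac n2\log\det M=-\frac12\ip{B,W}+\log\frac{p_I(y)}{\nm{p_M}_\infty}\le-\frac12\ip{B,W}+Cq+\frac12\log\det\mathcal H .
\end{equation}

\emph{Step 3: eigenvalues.} Let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $M$, and let $\ell_i=-\log\lambda_i$. On symmetric matrices, the operator $S\mapsto M^{-1}SM^{-1}$ has eigenvalues $e^{\ell_i+\ell_j}$ for $i\le j$. By interlacing, $\log\det\mathcal H$ is at most the sum of the $q$ largest numbers $\ell_i+\ell_j$. Using $\ell_i\le1+(\ell_i-1)_+$, we get
\[
\log\det\mathcal H\le2q+(k+1)\sum_i(\ell_i-1)_+ .
\]
Since $k+1\le n$, inequality \eqref{eq:logdet} implies
\[
\frac n2\sum_i\min\{\ell_i,1\}\le-\frac12\ip{B,W}+Cq .
\]
Take expectations, apply \eqref{eq:score}, and use $\E\sum_i(\lambda_i-1)=\E\tr B=0$. This gives
\[
\E\sum_i\varphi(\lambda_i)\le\frac{Cq}n,\qquad \varphi(\lambda)=\lambda-1+\min\{-\log\lambda,1\}.
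\]
The claim follows because $\varphi(\lambda)\ge\max\{0,\lambda/2-1\}$ for all $\lambda>0$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
Consider a method that makes at most $q$ queries and has expected error at most $\epsilon$ on every convex $L$-smooth function.

\emph{Step 1: $q\ge d$.} Translate $\X$ so that it contains a ball of radius $r>0$ about the origin, and let $f(x)=\lambda\ip{Z,x}$ with $\lambda>0$. Suppose that $q<d$. Reveal further linear measurements of $Z$ until exactly $d-1$ independent ones are known. Given this information, $Z=\bar Z+\gamma u$, where $\bar Z$, the unit vector $u\perp\bar Z$ and the output $\hat x$ are determined, and $\gamma\sim\mathcal N(0,1)$.

The error is always nonnegative. If $\gamma\ip{u,\hat x}\ge0$, it is at least $\lambda(r|\gamma|-D\nm{\bar Z})$. Also $\nm{\bar Z}\le\nm Z\le2\sqrt d$ with probability at least $3/4$. So the expected error is at least $\frac38\lambda\,\E(r|\gamma|-2D\sqrt d)_+$. For large $\lambda$ this exceeds $\epsilon$, a contradiction.

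\emph{Step 2: embedding a quadratic.} Fix $k$, and put $r=r_k(\X)$ and $N=r\sqrt{L/\epsilon}$. It remains to prove $q\ge ck\min\{k,N\}$. With the constants of Lemma~\ref{lem:wishart}, set
\[
m=\max\Big\{m_0,\Big\lceil\frac{48k}{\sqrt{c_0}\,N}\Big\rceil\Big\},\qquad\text{so that}\qquad \frac km\ge c\min\{k,N\}.
\]
If $k/m<800$, Step 1 suffices. If $q\ge k(k+1)/2$, there is nothing to prove. Assume that neither holds.

Choose a projection $P$ of rank $k$ such that $P\X$ contains the ball of radius $r$ about some point $o$, and identify the range of $P$ with $\R^k$. Let $W$ be as in Lemma~\ref{lem:posterior}. Put $R^2=4k/m^3$ and
\[
\phi(z)=\tfrac12z^\top Wz-z_1,\qquad f(x)=\frac{Lr^2}{9kR^2}\,\phi\Big(\frac Rr(Px-o)\Big).
\]
Run the method on $f$. If it has not returned a point within $q$ queries, stop it and assign an arbitrary output. Each value of $f$ is equivalent to one linear measurement of $W$. By Gram--Schmidt, and by adding measurements if needed, we may assume that exactly $q$ orthonormal measurements are made.

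On the event \eqref{eq:good}, $f$ is convex and $L$-smooth, and the minimizer $Y=W^{-1}\mathbf e_1$ of $\phi$ has norm at most $R$. So $f$ attains its global minimum in $\X$. For each such $W$, the point $\hat z=(R/r)(P\hat x-o)$ therefore satisfies
\[
\E\Big[\tfrac12(\hat z-Y)^\top W(\hat z-Y)\ \Big|\ W\Big]\le\frac{9kR^2}{N^2}=\frac{36k^2}{m^3N^2}\le\frac{c_0}{64m}.
\]

\emph{Step 3: the output finds a direction of small curvature.} By Markov's inequality, with probability at least $0.45$ both \eqref{eq:good} and $(\hat z-Y)^\top W(\hat z-Y)\le c_0/(16m)$ hold. On this event $\nm{\hat z-Y}^2\le k/(16m^3)$, and so $\nm{\hat z}^2\ge k/(16m^3)$. Since $Y^\top WY=Y_1\le2/m$, we also have $\hat z^\top W\hat z\le4/m$.

Let $\hat u=\hat z/\nm{\hat z}$, or any unit vector if $\hat z=0$. On the same event, the Cauchy--Schwarz inequality gives
\[
\hat u^\top W^{-1}\hat u\ge\frac1{\hat u^\top W\hat u}\ge\frac k{64m^2}.
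\]
Since $\hat u$ is $\mathcal F$-measurable, Lemma~\ref{lem:posterior} yields
\[
2+\frac{Cq}n\ge\E\,\hat u^\top M\hat u=(m-1)\,\E\,\hat u^\top W^{-1}\hat u\ge\frac k{200m}.
\]
Because $k/m\ge800$, it follows that $q\ge cnk/m\ge ck\min\{k,N\}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:tight}}]
Part (i) follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}, since $r_k\sqrt{L/\epsilon}\le k$ in the stated range.

\emph{Lower bounds in (ii) and (iii).} By Theorem~\ref{thm:lower}, it suffices to find $k\ge d/3$ with $kr_k\ge cH$.
\begin{itemize}
\item For $p\le2$, the $\ell_p$ ball has $r_d=d^{1/2-1/p}$. For $p>2$, it contains $d^{-1/p}[-1,1]^d$, so $r_{\lfloor d/2\rfloor}\ge cd^{1/2-1/p}$ by Lemma~\ref{lem:geometry}(d).
\item Project the simplex onto the span of the vectors $\mathbf e_{2i-1}-\mathbf e_{2i}$ with $i\le k=\lfloor d/2\rfloor$. The image is a cross-polytope of inradius $1/\sqrt{2k}$.
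\item The nuclear-norm ball has $r_d=d^{-1/4}$.
\item The ellipsoid has $r_k=1/k$ for every $k$, by the Courant--Fischer theorem.
\end{itemize}

\emph{Upper bounds involving $H$.} The simplex and the $\ell_1$ ball have width $\OO(\sqrt{\log d})$. For $p>1$, the $\ell_p$ ball has width $\OO(\sqrt{p'}\,d^{1-1/p})$. The nuclear-norm ball has width at most $2d^{1/4}$. Corollary~\ref{cor:width} covers these sets and gives (iii). The ellipsoid has $\Gamma=1$, so Theorem~\ref{thm:upper} covers it.

\emph{The bound $\tilde\OO(d^2)$.} \citet{protasov} minimizes a continuous convex function on a convex body, to within $\delta$ times its range, using $d^2$ values up to factors logarithmic in $d$ and $1/\delta$. To bound the range, run lines 1--2 of Algorithm~\ref{alg} with $\psi=0$, and restrict to the convex body
\[
\X'=\{x\in\X:\ip{\hh_0,x-x_0}\le2LD^2\}.
\]
By \eqref{eq:init} and $\ip{\nabla f(x_0),x^*-x_0}\le0$, we have $x^*\in\X'$. By \eqref{eq:init}, smoothness and $f(x_0)-f(x^*)\le2LD^2$, we have $f-f(x^*)\le7LD^2$ on $\X'$. It remains to take $\delta=\min\{1/2,\epsilon/(7LD^2)\}$.
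\end{proof}

\end{document}
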